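# One Scalar Function: A Short Proof of Mixup's Optimal Feature Configuration

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixup trains a network on convex combinations of examples and labels. Fisher, Meng, and Papyan (2024) determined its optimal last-layer features in the unconstrained features model, assuming that the classifier is a simplex equiangular tight frame (ETF). We give a short, self-contained proof of their theorem. At optimality, a single increasing function sends every logit to a fixed multiple of its target probability, and the constants in the theorem are the zero of this function. Measuring the logits from that zero gives three identities, from which both the same-class and the different-class formulas can be read off. The proof also settles a sign left open in the original statement and corrects a misplaced factor of $1/2$. Separately, we show that every nonzero optimal classifier satisfies the ETF assumption.

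## 1 Introduction

Take a classification task with $C\ge 2$ classes, labelled by the one-hot vectors $\mathbf y_1,\dots,\mathbf y_C$. A network maps an input to a feature $\mathbf h\in\mathbb R^d$, and a classifier $\mathbf W\in\mathbb R^{C\times d}$ produces logits $\mathbf z=\mathbf W\mathbf h$. Against a target probability vector $\mathbf q$, the cross-entropy loss is

$$
\operatorname{CE}(\mathbf z,\mathbf q)=\log\sum_{j=1}^C e^{z_j}-\langle \mathbf q,\mathbf z\rangle .
$$

With one-hot targets, prolonged training drives the features and the classifier toward a common simplex ETF. Papyan, Han, and Donoho (2020) named this behaviour Neural Collapse. It is usually analyzed by optimizing over the features directly, as in the *unconstrained features model* (Mixon et al., 2020) and the *layer-peeled model* (Fang et al., 2021).

### 1.1 Mixup

Mixup (Zhang et al., 2018) draws $\lambda\in[0,1]$ from a distribution $D_\lambda$ and blends two inputs with weights $\lambda$ and $1-\lambda$. If their classes are $i$ and $i'$, the blend receives the target $\lambda\mathbf y_i+(1-\lambda)\mathbf y_{i'}$. It is called *same-class* if $i=i'$ and *different-class* otherwise.

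### 1.2 Problem Statement

Theorem 3.1 of Fisher et al. (2024) gives formulas for the optimal features of both kinds. Its proof derives the two cases separately, testing the stationarity condition against one classifier row at a time. This raises a question:

> *Is there one short argument from which all of these formulas follow?*

### 1.3 Contributions

**A short proof.** We prove the whole theorem from three identities that hold for any target probability vector. The key step is to define the constant $K$ as the zero of a scalar function. The logits of all classes absent from the target then equal $K$ automatically.

**The ETF assumption.** We also show that a nonzero optimal classifier must be a simplex ETF. This is a supplement, and the short proof does not use it.

### 1.4 Results Summary

Both proofs begin with the same stationarity condition and reach the same quadratic, up to scaling. Table 1 compares the work in between.

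**Table 1.** The original proof and the proof in Appendix A.1.

| Task | Fisher et al. (2024) | This paper |
|---|---|---|
| Equations for the logits | Five inner-product expansions over two cases | One multiplication by $\mathbf W$ |
| Absent classes share a negative logit | A sign argument, ratios of probabilities, and injectivity of $e^x/x$, used in each case | An increasing function has one zero |
| Existence of $K$ | Limits at both ends of the domain of its equation | Holds by construction |
| Recovering the feature | A back-substitution in each case | One formula for all targets |

## 2 Unconstrained features model for mixup

### 2.1 Characterization of the optimal last-layer features

Let $d\ge C-1$ and $\lambda_{\mathbf W},\lambda_{\mathbf H}>0$. For a target $\mathbf q$, put

$$
L_{\mathbf q}(\mathbf W,\mathbf h)=\operatorname{CE}(\mathbf W\mathbf h,\mathbf q)+\frac{\lambda_{\mathbf H}}2\|\mathbf h\|_2^2 .
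$$

The problem studied by Fisher et al. (2024) is

$$
\min_{\mathbf W,\ \mathbf h_{ii'}^\lambda}\ \mathbb E_{\lambda\sim D_\lambda}\frac1{C^2}\sum_{i,i'=1}^C L_{\lambda\mathbf y_i+(1-\lambda)\mathbf y_{i'}}\big(\mathbf W,\mathbf h_{ii'}^\lambda\big)+\frac{\lambda_{\mathbf W}}2\|\mathbf W\|_F^2 . \tag{1}
$$

For fixed $\mathbf W$, the function $L_{\mathbf q}$ is strongly convex in $\mathbf h$, and $\mathbf q$ enters only through a linear term. It therefore has a unique minimizer, which is continuous in $\mathbf q$. Each feature occurs in just one term of (1), so an optimal family agrees with these minimizers for $D_\lambda$-almost every $\lambda$. The objective ignores null sets. As is implicit in the original theorem, we take the features to be the termwise minimizers there too.

Let $\mathbf P=\mathbf I_C-\frac1C\mathbf 1\mathbf 1^\top$. We call $\mathbf W$ a *simplex ETF with multiplier* $m\neq0$ if $\mathbf W\mathbf W^\top=\frac{Cm^2}{C-1}\mathbf P$. This includes every matrix $m\sqrt{C/(C-1)}\,\mathbf P\mathbf U^\top$ with $\mathbf U^\top\mathbf U=\mathbf I_C$, which is the form assumed by Fisher et al. We write the condition as

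$$
\mathbf W\mathbf W^\top=a\lambda_{\mathbf H}\mathbf P,\qquad a:=\frac{Cm^2}{(C-1)\lambda_{\mathbf H}}>0 . \tag{2}
$$

The rows $\mathbf w_j$ of such a matrix sum to zero, because $\|\mathbf W^\top\mathbf 1\|_2^2=a\lambda_{\mathbf H}\mathbf 1^\top\mathbf P\mathbf 1=0$.

**Theorem 2.1** (Fisher et al., 2024, Theorem 3.1). *Consider a minimizer of (1) whose classifier is a simplex ETF with multiplier $m$.*

1) ***Same-Class.*** *For every $i$ and every $\lambda\in[0,1]$,*

$$
\mathbf h_{ii}^\lambda=\frac{(1-C)K}{m^2}\,\mathbf w_i, \tag{3}
$$

*where $K<0$ is the only solution of*

$$
e^{-CK}+\frac aK+C-1=0 . \tag{4}
$$

2) ***Different-Class.*** *For every $\lambda\in[0,1]$ there is $K_\lambda<0$ such that, for all $i\ne i'$, with $s=\langle\mathbf w_i,\mathbf h_{ii'}^\lambda\rangle$ and $B=2-C-a/K_\lambda$,*

$$
\mathbf h_{ii'}^\lambda=\frac{1-C}{Cm^2}\Big((K_\lambda-s)\,\mathbf w_i+\big((C-1)K_\lambda+s\big)\,\mathbf w_{i'}\Big), \tag{5}
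$$

$$
s=\log\left(e^{K_\lambda}\,\frac{B\pm\sqrt{B^2-4e^{-CK_\lambda}}}{2}\right), \tag{6}
$$

$$
e^{s}=-\frac{a}{K_\lambda}\,e^{K_\lambda}\Big(\lambda-\frac sa\Big). \tag{7}
$$

*The sign in (6) is $+$ for $\lambda\ge\frac12$ and $-$ for $\lambda\le\frac12$.*

Appendix A.1 contains the proof.

**Interpretation of Theorem.** A same-class feature lies along its classifier row and does not depend on $\lambda$. A different-class feature lies in the span of the two rows being mixed. The constants $K$ and $K_\lambda$ are the logits given to classes absent from the target.

**Relation to the printed statement.** Substituting $-a/K=Cm^2/((1-C)K\lambda_{\mathbf H})$ recovers the original notation. The rule for the sign is an addition.

The original statement also has a misprint in (6): its factor $\frac12$ multiplies only the square root. At $\lambda=\frac12$ the square root vanishes, so the printed value is too large by $\log 2$. Formula (6) is the one that Fisher et al. derive in their appendix.

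### 2.2 The simplex ETF assumption

Fisher et al. support their assumption on $\mathbf W$ with measurements on trained networks. Within the model, it can be proved.

**Proposition 2.2.** *At any minimizer of (1), either $\mathbf W=\mathbf 0$ or $\mathbf W$ is a simplex ETF.*

Appendix A.2 contains the proof. Theorem 2.1 therefore describes every minimizer with a nonzero classifier.

## 3 Related work

Theorem 2.1 is due to Fisher et al. (2024), and theirs is the only earlier proof we know. They adapt techniques of Yang et al. (2022), who studied a fixed ETF classifier with one-hot targets. We keep their reduction to a single feature and their use of a quadratic equation.

Equation (8) below is the standard optimality condition for the proximal map of log-sum-exp. Reading such conditions coordinatewise through a monotone function is a known device in optimization. Lapin et al. (2018), for example, solve entropic proximal problems this way using the Lambert $W$ function. Our contribution is to apply this view to Theorem 2.1, identifying its constants with the zero of that function.

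Zhu et al. (2021) prove that the optimal classifier is a simplex ETF for one-hot targets, using a linear lower bound on cross-entropy. Guo et al. (2025) derive the minimizers under label smoothing. Du et al. (2026) obtain ETF geometry in the layer-peeled model when the targets form an orbit of a 2-transitive permutation group. Proposition 2.2 is a counterpart of these results for objective (1), and it draws on the same ideas of linear lower bounds and symmetry.

## 4 Conclusion

With a simplex ETF classifier, the optimal logits are tied to the target by one increasing function. Subtracting its zero leaves at most two nonzero coordinates for a mixup target. Their sum and the sum of their exponentials are known, and these yield all the formulas of Fisher et al.

## A Theoretical Model

### A.1 Proof of Theorem 2.1

*Proof.* Let $\mathbf h$ minimize $L_{\mathbf q}(\mathbf W,\cdot)$. Put $\mathbf z=\mathbf W\mathbf h$, $S=\sum_j e^{z_j}$, and $p_j=e^{z_j}/S$. Stationarity says $\lambda_{\mathbf H}\mathbf h=\mathbf W^\top(\mathbf q-\mathbf p)$. The entries of $\mathbf q-\mathbf p$ sum to zero, so multiplying by $\mathbf W$ and using (2) gives

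$$
\mathbf z=a(\mathbf q-\mathbf p). \tag{8}
$$

In particular, $\mathbf h=\mathbf W^\top\mathbf z/(a\lambda_{\mathbf H})$ and $\sum_j z_j=0$. Coordinatewise, (8) reads

$$
\varphi(z_j)=aq_j,\qquad\text{where }\ \varphi(t):=t+\frac aS\,e^t .
$$

The function $\varphi$ is an increasing bijection of $\mathbb R$ with $\varphi(0)>0$. It has exactly one zero $K$, which is negative and satisfies $S=-ae^K/K$. Hence **$x_j:=z_j-K$ vanishes whenever $q_j=0$.** Using $\sum_j\mathbf w_j=\mathbf 0$, we rewrite the expressions for $\mathbf h$, $\sum_j z_j$, and $S$ as

$$
\mathbf h=\frac{C-1}{Cm^2}\sum_{j=1}^C x_j\mathbf w_j,\qquad \sum_{j=1}^C x_j=-CK,\qquad \sum_{j=1}^C e^{x_j}=-\frac aK . \tag{9}
$$

Now take $\mathbf q=\lambda\mathbf y_i+(1-\lambda)\mathbf y_{i'}$.

**Case $i=i'$.** Only $x_i$ can be nonzero, so $x_i=-CK$. The first and third identities in (9) become (3) and (4). The left side of (4) is positive for $K>0$ and strictly decreasing for $K<0$, so there is no other solution.

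**Case $i\ne i'$.** Set $K_\lambda=K$. Only $x_i$ and $x_{i'}$ can be nonzero, so $x_i=s-K$ and $x_{i'}=-(C-1)K-s$. The first identity in (9) becomes (5).

By the other two, $e^{x_i}$ and $e^{x_{i'}}$ have product $e^{-CK}$ and sum $B$. They are thus the roots of $X^2-BX+e^{-CK}$, which gives (6). The sign follows because $\varphi$ is increasing, so $x_i-x_{i'}$ has the sign of $2\lambda-1$. The equation $\varphi(s)=a\lambda$ says $e^s=S(\lambda-s/a)$, which is (7).

Finally, $K_\lambda$ does not depend on $(i,i')$. Indeed, (8) says that $\mathbf z$ is the unique critical point of the strongly convex function $\operatorname{CE}(\mathbf z,\mathbf q)+\|\mathbf z\|_2^2/(2a)$. Permuting $\mathbf q$ therefore permutes $\mathbf z$ and leaves $S$ and $K$ unchanged. $\square$

### A.2 Proof of Proposition 2.2

*Proof.* Take a minimizer with $\mathbf W\ne\mathbf 0$. Replacing $\mathbf W$ by $\mathbf P\mathbf W$ shifts each logit vector by a multiple of $\mathbf 1$, which preserves cross-entropy. It also strictly lowers $\|\mathbf W\|_F$ unless $\mathbf P\mathbf W=\mathbf W$. Hence $\mathbf P\mathbf W=\mathbf W$.

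Since $d\ge C-1$, there is a simplex ETF $\mathbf W_*$ with $\|\mathbf W_*\|_F=\|\mathbf W\|_F$. Let $a$ be its constant in (2). For a target $\mathbf q$, let $\mathbf h_{\mathbf q}$ and $\mathbf z_{\mathbf q}$ be the optimal feature and logits under $\mathbf W_*$, and put $\mathbf r_{\mathbf q}=\mathbf q-\operatorname{softmax}(\mathbf z_{\mathbf q})$. Appendix A.1, which used only optimality of the feature, gives $\lambda_{\mathbf H}\mathbf h_{\mathbf q}=\mathbf W_*^\top\mathbf r_{\mathbf q}$ and $\mathbf z_{\mathbf q}=a\mathbf r_{\mathbf q}$.

Set $c_{\mathbf q}=\operatorname{CE}(\mathbf z_{\mathbf q},\mathbf q)+\langle\mathbf r_{\mathbf q},\mathbf z_{\mathbf q}\rangle$. Bound cross-entropy below by its tangent plane at $\mathbf z_{\mathbf q}$, then complete the square. For any classifier $\mathbf V$ and feature $\mathbf g$,

$$
L_{\mathbf q}(\mathbf V,\mathbf g)\ \ge\ c_{\mathbf q}-\langle\mathbf r_{\mathbf q},\mathbf V\mathbf g\rangle+\frac{\lambda_{\mathbf H}}2\|\mathbf g\|_2^2\ \ge\ c_{\mathbf q}-\frac{\|\mathbf V^\top\mathbf r_{\mathbf q}\|_2^2}{2\lambda_{\mathbf H}} . \tag{10}
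$$

Log-sum-exp is strictly convex along every line not parallel to $\mathbf 1$. The first inequality is therefore tight exactly when $\mathbf V\mathbf g-\mathbf z_{\mathbf q}\in\mathbb R\mathbf 1$. The second is tight exactly when $\lambda_{\mathbf H}\mathbf g=\mathbf V^\top\mathbf r_{\mathbf q}$. Both are tight at $(\mathbf W_*,\mathbf h_{\mathbf q})$.

Now average over the targets in (1). Their distribution is invariant under permutations of the classes, and permuting $\mathbf q$ permutes $\mathbf r_{\mathbf q}$. The matrix $\mathbb E\,\mathbf r_{\mathbf q}\mathbf r_{\mathbf q}^\top$ thus commutes with all permutation matrices. It also annihilates $\mathbf 1$, so it equals $\mu\mathbf P$ for some $\mu$. Consequently,

$$
\mathbb E\|\mathbf V^\top\mathbf r_{\mathbf q}\|_2^2=\mu\|\mathbf P\mathbf V\|_F^2 .
$$

So $\mathbf W$ and $\mathbf W_*$ have the same averaged lower bound in (10), as well as the same weight decay term. Since $\mathbf W_*$ attains the bound, our minimizer must make both inequalities tight for all $i,i'$ and almost every $\lambda$.

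Fix such a $\lambda$, and take $\mathbf q=\mathbf y_i$ and $\mathbf g=\mathbf h_{ii}^\lambda$. Both $\mathbf W\mathbf g$ and $\mathbf z_{\mathbf q}$ have entries summing to zero, so they are equal. Therefore

$$
\mathbf W\mathbf W^\top\mathbf r_{\mathbf q}=\lambda_{\mathbf H}\mathbf W\mathbf g=a\lambda_{\mathbf H}\mathbf r_{\mathbf q}.
$$

By the same-class case of Appendix A.1, $a\mathbf r_{\mathbf q}=\mathbf z_{\mathbf q}=-CK\,\mathbf P\mathbf y_i$ with $K\ne0$. Letting $i$ vary gives $\mathbf W\mathbf W^\top\mathbf P=a\lambda_{\mathbf H}\mathbf P$. Since $\mathbf W^\top\mathbf P=\mathbf W^\top$, this is (2). $\square$
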